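# The Cost of Impulse Approximate Controllability for Weakly Degenerate Parabolic Equations with an Unknown Robin Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $y_t=(x^\alpha y_x)_x$ on $(0,1)$, $0\le\alpha<1$, with a Dirichlet condition at $x=1$ and a Robin condition at $x=0$. The Robin coefficient is a constant that is only known to lie in a set $B\subset[0,\infty)$. We prove that one impulse, independent of the coefficient and applied at a time $\tau\in(0,T)$ on any set of positive measure, brings a given initial state of norm one within $\epsilon$ of zero at time $T$. If $B$ contains an interval of positive length, then for every such state the least norm of the impulse is
$$\epsilon^{-(1/q+o(1))\log\log(1/\epsilon)}\quad\text{as }\epsilon\to0,\qquad q=\log\frac{2T-\tau}{\tau}.$$
Thus the polynomial cost bound for a known coefficient cannot be made robust, even if the control acts on the whole domain. We also find the order of the logarithm of the cost for every infinite compact $B$, and we characterize the compact sets for which the cost stays polynomial.

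## 1. Introduction

An impulse control changes the state of a system once and then lets it evolve freely. It is computed in advance from a model, so an error in the model cannot be corrected later. In heat conduction, the exchange coefficient in a Robin boundary condition is a typical source of such errors.

We measure the price of this uncertainty for the family of systems
$$
\begin{cases}
\partial_t y^b-(x^\alpha y^b_x)_x=0, & \text{in }(0,1)\times\big((0,T)\setminus\{\tau\}\big),\\
y^b(\cdot,\tau)=y^b(\cdot,\tau^-)+1_\omega f, & \text{in }(0,1),\\
(x^\alpha y^b_x)(0,t)=b\,y^b(0,t),\quad y^b(1,t)=0, & t\in(0,T),\\
y^b(\cdot,0)=y_0, & \text{in }(0,1).
\end{cases}\tag{1.1}
$$
The coefficient $b$ ranges over a set $B$, while $y_0$ and $f$ do not depend on $b$. Data and controls are real, and $\|\cdot\|$ is the norm of $L^2(0,1)$. The following assumption is in force throughout.

**Hypothesis 1.**

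1. The parameters $0\le\alpha<1$ and $0<\tau<T$ are fixed.
2. The set $\omega\subset(0,1)$ is measurable and has positive measure.
3. The set $B\subset[0,\infty)$ is nonempty.

For a known coefficient, (1.1) was studied by El Baggari and Ouelddris [5], in whose notation $b=\beta_0/\beta_1$. For $0<\alpha<1$ and $\omega=(0,\kappa)$, they used Phung's Carleman commutator method [10] to bound the cost of reaching accuracy $\epsilon$ by
$$\epsilon^{-\beta}e^{\mathcal C(1+1/(T-\tau))}.\tag{1.2}$$
The constants produced by their argument do not involve $b$, but the control does. We ask whether the control can be made independent of $b$ as well.

Other cost estimates for impulse control also concern one known operator. Phung, Wang and Xu [11] obtained the bound $\exp(C\sqrt{\log(1/\epsilon)})$ for the Dirichlet heat equation, and showed that this order is optimal in the underlying observation inequality. Degenerate equations with Dirichlet or Neumann conditions are treated in [1, 14].

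Steering a family of systems with one input is the subject of simultaneous and ensemble control; see the survey [7], and [4] and [3] for finite-dimensional and parabolic families. The result closest to our question is due to Burq and Moyano [2]. They drive two heat equations, one with Dirichlet and one with Neumann conditions, to zero with the same distributed control. We know of no earlier cost estimate for an infinite family of boundary conditions.

**Definition 1.1.** Let $\|y_0\|=1$. A control $f\in L^2(\omega)$ is *$\epsilon$-admissible* if $\|y^b(\cdot,T)\|\le\epsilon$ for all $b\in B$. The family (1.1) is *uniformly null approximately impulse controllable* if such a control exists for all $y_0$ of norm one and all $\epsilon>0$.

**Definition 1.2.** The cost for the datum $y_0$ and the cost of the family are
$$\mathcal P_B(T,\epsilon;y_0)=\inf\{\|f\|_{L^2(\omega)}: f\text{ is }\epsilon\text{-admissible}\},\qquad \mathcal P_B(T,\epsilon)=\sup_{\|y_0\|=1}\mathcal P_B(T,\epsilon;y_0).$$

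When $B$ is a single point, this is the cost studied in [5]. We measure the size of a compact set $B$ by its Chebyshev numbers
$$d_m(B)=\min_{b_1,\dots,b_m\in\mathbb R}\ \max_{b\in B}\ \prod_{i=1}^m|b-b_i|.$$
We always write
$$L=\log\frac1\epsilon,\qquad \sigma=T-\tau,\qquad q=\log\frac{2T-\tau}{\tau}.$$

Our first main result gives the exact leading term of the logarithm of the cost.

**Theorem 1.3.** *Under Hypothesis 1, the family (1.1) is uniformly null approximately impulse controllable, and*
$$\limsup_{\epsilon\to0}\frac{\log\mathcal P_B(T,\epsilon)}{L\log L}\le\frac1q.\tag{1.3}$$
*Suppose in addition that $B$ contains a compact set $B_0$ such that*
$$m^{-2}\log d_m(B_0)\to0\qquad(m\to\infty).\tag{1.4}$$
*Then, for every $y_0$ with $\|y_0\|=1$,*
$$\lim_{\epsilon\to0}\frac{\log\mathcal P_B(T,\epsilon;y_0)}{L\log L}=\lim_{\epsilon\to0}\frac{\log\mathcal P_B(T,\epsilon)}{L\log L}=\frac1q.\tag{1.5}$$

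An interval of length $l>0$ has $d_m=2(l/4)^m$, so it satisfies (1.4). So does every compact set of positive logarithmic capacity, since $d_m\ge\operatorname{cap}^m$. An arbitrarily short interval of uncertainty therefore rules out every bound of the form (1.2), for every nonzero datum, even when $\omega=(0,1)$. To leading order in the logarithm, it costs as much as knowing only that $b\ge0$. The limit depends on $\tau/T$ alone.

Our second main result, Theorem 4.2, covers thinner sets. For compact $B$, put
$$m_B(L)=\inf\{m\ge1:d_m(B)\le e^{-L}\}\in\mathbb N\cup\{\infty\},\qquad n_B(L)=\min\{m_B(L),\sqrt L\}.$$
For every infinite compact $B$ we prove that
$$\log\mathcal P_B(T,\epsilon)\asymp\sqrt L\;n_B(L)\log n_B(L)\qquad(\epsilon\to0).$$
In particular, one geometric sequence of possible coefficients already destroys the polynomial bound.

The tools are classical: the moment method [6], the Turán–Nazarov inequality [9], Laguerre expansions and Fekete points. The main point is that, under (1.4), the union of the Robin spectra samples polynomials almost as well as the whole half-line does. The family then resembles one equation with continuous spectrum; compare the lack of null controllability on a half-line found by Micu and Zuazua [8].

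Section 2 represents all the systems (1.1) by one transform. Section 3 proves Theorem 1.3, Section 4 treats general compact sets, and Section 5 lists what remains open.

## 2. Well-posedness and spectral representation of the systems

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the data in Hypothesis 1 and on auxiliary parameters already fixed. They do not depend on $\epsilon$, $y_0$ or the integers $j,k,m,J,N$. Controls are extended by zero outside $\omega$.

Let $H^1_\alpha$ be the space of absolutely continuous functions $u$ on $[0,1]$ with $x^{\alpha/2}u_x\in L^2(0,1)$ and $u(1)=0$. By the Cauchy–Schwarz inequality,
$$\max_{[0,1]}|u|^2\le\frac1{1-\alpha}\int_0^1x^\alpha u_x^2\,dx.\tag{2.1}$$
For $b\ge0$, the form $\int_0^1x^\alpha u_x^2\,dx+b\,u(0)^2$ is closed and coercive on $H^1_\alpha$, which embeds compactly in $L^2(0,1)$. It defines the self-adjoint realization $\mathcal A_b$ of $\mathcal Au=(x^\alpha u_x)_x$ with the boundary conditions in (1.1). The unique mild solution satisfies
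$$y^b(\cdot,T)=e^{T\mathcal A_b}y_0+e^{\sigma\mathcal A_b}f.$$
The eigenvalues $0<\lambda_1(b)<\lambda_2(b)<\cdots$ of $-\mathcal A_b$ are simple. We set
$$\Lambda_B=\{\lambda_k(b):k\ge1,\ b\in B\}.$$

Let $\nu=\frac{1-\alpha}{2-\alpha}\in(0,\frac12]$ and $\ell=\frac2{2-\alpha}<2$. With $\mathsf J_\gamma$ the Bessel function, write
$$\Psi_\gamma(w)=\sum_{j\ge0}\frac{(-w/4)^j}{j!\,(\gamma+1)_j}=\Gamma(\gamma+1)\Big(\frac2{\sqrt w}\Big)^{\gamma}\mathsf J_\gamma(\sqrt w).$$
Termwise differentiation shows that
$$u_N(x,\lambda)=\Psi_{-\nu}(\ell^2x^{2-\alpha}\lambda),\qquad u_D(x,\lambda)=\frac{x^{1-\alpha}}{1-\alpha}\Psi_\nu(\ell^2x^{2-\alpha}\lambda)$$
solve $-\mathcal Au=\lambda u$. Their data $(u,x^\alpha u_x)$ at $x=0$ are $(1,0)$ and $(0,1)$. We recall that $|\Psi_\gamma|\le1$ on $[0,\infty)$ for $\gamma\ge-\frac12$ [13, §3.31].

**Lemma 2.1.** *Put $h=\pi/\ell$. For $k\ge1$ put $\mu_k(b)=\sqrt{\lambda_k(b)}$ and $\mu_{1-k}(b)=-\mu_k(b)$. For all $k\in\mathbb Z$ and $b,b'\ge0$,*
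$$|\mu_k(b)-kh|\le C,\qquad \mu_{k+1}(b)-\mu_k(b')\ge c.\tag{2.2}$$
*In particular, $ck^2\le\lambda_k(b)\le Ck^2$. For $k\ge1$ and $b,b'$ in a fixed bounded subset of $[0,\infty)$,*
$$c|b-b'|\le|\lambda_k(b)-\lambda_k(b')|\le Ck^2|b-b'|.\tag{2.3}$$

*Proof.* Let $\lambda_k^D$ be the eigenvalues for the condition $u(0)=0$. The min–max principle gives
$$\lambda_k(0)\le\lambda_k(b)\le\lambda_k^D\le\lambda_{k+1}(0).$$
The last inequality is strict, because $u_N$ and $u_D$ cannot both vanish at $x=1$. The numbers $\ell\sqrt{\lambda_k(0)}$ and $\ell\sqrt{\lambda_k^D}$ are the $k$th positive zeros of $\mathsf J_{-\nu}$ and $\mathsf J_\nu$. They equal $(k\mp\frac\nu2-\frac14)\pi+o(1)$ [13, §15.53]. Since $\nu<1$, (2.2) follows.

Let $\Phi_k=\Phi_k(0)(u_N+bu_D)$ be the normalized eigenfunction. The perturbation formula for a simple eigenvalue gives $\lambda_k'(b)=\Phi_k(0)^2$. By the bound $|\Psi_{\pm\nu}|\le1$ and by (2.1),
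$$\Big(1+\frac b{1-\alpha}\Big)^{-2}\le\Phi_k(0)^2\le\frac{\lambda_k(b)}{1-\alpha}.$$
This proves (2.3). ∎

Define
$$\phi(x,\lambda)=u_N(x,\lambda)u_D(1,\lambda)-u_D(x,\lambda)u_N(1,\lambda),\qquad \hat v(\lambda)=\int_0^1v(x)\phi(x,\lambda)\,dx.$$
Then $\phi(1,\lambda)=0$ and $\phi_x(1,\lambda)=-1$. Hence $\phi(\cdot,\lambda_k(b))$ is the $k$th eigenfunction of $-\mathcal A_b$, whatever the value of $b$. In particular, $\hat v$ vanishes on $\Lambda_B$ only if $v=0$.

Let $\mathbb P_J$ be the space of real polynomials of degree at most $J$, and let $S_JH$ be the Taylor polynomial of $H$ of degree $J$ at $0$. For $\theta>0$ set
$$|H|_\theta=\sup_{\lambda\ge0}e^{-\theta\lambda}|H(\lambda)|,\qquad |H|_{\theta,B}=\sup_{\lambda\in\Lambda_B}e^{-\theta\lambda}|H(\lambda)|.$$

**Lemma 2.2.** *For $v\in L^2(0,1)$, the function $\hat v$ is entire, and*
$$\frac{|\hat v^{(j)}(\lambda)|}{j!}\le C\frac{16^j}{(2j)!}\|v\|\qquad(\lambda\ge0,\ j\ge0).\tag{2.4}$$
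*Consequently, for $z\in\mathbb C$, $J\ge1$ and fixed $\theta>0$,*
$$|\hat v(z)|\le Ce^{4\sqrt{|z|}}\|v\|,\qquad |\hat v-S_J\hat v|_\theta\le(C/J)^J\|v\|.\tag{2.5}$$

*Proof.* We have $\Psi_\gamma'=-\Psi_{\gamma+1}/(4(\gamma+1))$ and $4^jj!\,(\frac12)_j=(2j)!$. Hence $|\Psi_\gamma^{(j)}|/j!\le1/(2j)!$ on $[0,\infty)$ for $\gamma\ge-\frac12$. Leibniz's rule and $\ell<2$ give (2.4).

Summing the Taylor series gives the first bound in (2.5). The second follows from Taylor's formula, since $\lambda^je^{-\theta\lambda}\le j!\,\theta^{-j}$ and $j!/(2j)!\le j^{-j}$. ∎

From now on $\|y_0\|=1$ and
$$G(\lambda)=e^{-\tau\lambda}\hat y_0(\lambda).$$

**Lemma 2.3.** *For fixed $0<\theta<\sigma$ and every $f\in L^2(\omega)$,*
$$c\,|G+\hat f|_{\sigma,B}\le\sup_{b\in B}\|y^b(\cdot,T)\|\le C\,|G+\hat f|_{\theta,B}.$$

*Proof.* For $\lambda=\lambda_k(b)$,
$$\langle y^b(\cdot,T),\phi(\cdot,\lambda)\rangle=e^{-\sigma\lambda}(G+\hat f)(\lambda).$$
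The first inequality follows because $\phi$ is bounded for $\lambda\ge0$.

Take a smooth function $\zeta$ equal to $0$ near $0$ and to $1$ near $1$. Green's formula gives $\langle\phi,\lambda\zeta+\mathcal A\zeta\rangle=1$, so $\|\phi(\cdot,\lambda)\|\ge c/(1+\lambda)$. By Parseval's identity,
$$\|y^b(\cdot,T)\|^2\le C|G+\hat f|_{\theta,B}^2\sum_{k\ge1}(1+\lambda_k(b))^2e^{-2(\sigma-\theta)\lambda_k(b)}.$$
The sum is bounded uniformly in $b\ge0$ by Lemma 2.1. ∎

## 3. The exact cost via weighted polynomial approximation

By Lemma 2.3, the task is to approximate $-G$ by $\hat f$ on $\Lambda_B$. We compare this with approximation by polynomials on $[0,\infty)$.

We use two classical facts. The first is a form of Bernstein's lemma: for $p\in\mathbb P_J$ and $|z|\ge a>0$,
$$|p(z)|\le(7|z|/a)^J\max_{[0,a]}|p|.\tag{3.1}$$
The second concerns an infinite compact set $B$. If $b_0,\dots,b_m\in B$ are Fekete points, that is, maximize $\prod_{i<i'}|b_i-b_{i'}|$, then
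$$\prod_{i'\ne i}|b_i-b_{i'}|=\max_{b\in B}\prod_{i'\ne i}|b-b_{i'}|\ge d_m(B)>0\qquad(0\le i\le m).\tag{3.2}$$

### 3.1. Moments, approximation and sampling

For a polynomial $p=\sum_jp_j\lambda^j$, put $\|p\|_*=\max_j(2j)!\,|p_j|$.

**Lemma 3.1.** *For each $J\ge1$ there is a linear map $R_J:\mathbb P_J\to L^2(\omega)$ such that*
$$S_J\widehat{R_Jp}=p,\qquad\|R_Jp\|\le C^J\|p\|_*.$$

*Proof.* Write $\phi(x,\lambda)=\sum_j\phi_j(x)\lambda^j$. We claim that every $v=\sum_{j\le J}a_j\phi_j$ satisfies
$$|a_j|\le C^J(2j)!\,\|v\|_{L^2(\omega)}.\tag{3.3}$$
Given (3.3), the functional $v\mapsto\sum_ja_jp_j$ has norm at most $C^J\|p\|_*$ on the span of $\phi_0,\dots,\phi_J$ in $L^2(\omega)$. We let $R_Jp$ be its Riesz representative in that span.

To prove (3.3), put $n=2J+1$, $\gamma_{2j}=(2-\alpha)j$ and $\gamma_{2j+1}=\gamma_{2j}+1-\alpha$. Then
$$v=\sum_{i=0}^nc_ix^{\gamma_i},\qquad 0\le\gamma_i\le n,\qquad\gamma_{i+1}-\gamma_i\ge1-\alpha.$$
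The function $V(r)=v(e^{-r})$ is a sum of $n+1$ exponentials. The Turán–Nazarov inequality [9] states that, for an interval $I$ and a measurable set $E\subset I$ of positive measure,
$$\sup_I|V|\le e^{|I|\max_i|\gamma_i|}\,(A_0|I|/|E|)^n\sup_E|V|,$$
where $A_0$ is an absolute constant.

Fix $R\ge1$ such that $\omega'=\omega\cap(e^{-R},1)$ has positive measure. On at least half of $\omega'$ we have $v^2\le2\|v\|^2_{L^2(\omega)}/|\omega'|$. The image $E\subset[0,R]$ of this subset under $x\mapsto-\log x$ has measure at least $|\omega'|/2$. Therefore
$$\sup_{[0,1]}|V|\le C^J\|v\|_{L^2(\omega)}.$$

Let $w_i=e^{-\gamma_i/n}$. For fixed $i$, expand $\prod_{i'\ne i}(w-w_{i'})=\sum_{k=0}^n\pi_kw^k$. Then $\sum_k|\pi_k|\le2^n$ and
$$c_i\prod_{i'\ne i}(w_i-w_{i'})=\sum_{k=0}^n\pi_kV(k/n).$$
Since $|w_i-w_{i'}|\ge c|i-i'|/n$, the product has modulus at least $(c/n)^ni!\,(n-i)!\ge C^{-J}$. Thus $|c_i|\le C^J\|v\|_{L^2(\omega)}$.

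Finally, $\mathcal A\phi_0=0$, $-\mathcal A\phi_j=\phi_{j-1}$ and $\phi_j'(1)=-\delta_{j0}$. Hence $|a_j|=|(\mathcal A^jv)'(1)|$. The operator $\mathcal A$ annihilates $x^{\gamma_0}$ and $x^{\gamma_1}$. For $i\ge2$ it maps $x^{\gamma_i}$ to $\gamma_i(\gamma_i-1+\alpha)x^{\gamma_{i-2}}$. It follows that
$$|a_j|\le n^{2j+1}\sum_i|c_i|\le ne^n(2j)!\sum_i|c_i|,$$
which gives (3.3). ∎

Next, define
$$E_J(\theta)=\min_{p\in\mathbb P_J}|G-p|_\theta,\qquad r_\theta=\frac\tau{\tau+2\theta}.$$
Note that $r_\sigma=e^{-q}$.

**Lemma 3.2.** *Fix $\theta>0$.*

(a) *If $r_\theta<r<1$, then $E_J(\theta)\le Cr^J$ for all $J$, uniformly in $y_0$.*

(b) *For each $y_0$ of norm one, $\liminf_{J\to\infty}E_J(\theta)^{1/J}\ge r_\theta$.*

*Proof.* The Laguerre polynomials $\mathcal L_j$ form an orthonormal basis of $L^2((0,\infty),e^{-x}dx)$. By [12, §5.1 and (7.21.3)],
$$|\mathcal L_j(x)|\le e^{x/2}\quad(x\ge0),\qquad \sum_jt^j|\mathcal L_j(z)|\le\sum_jt^j\mathcal L_j(-|z|)=\frac{e^{|z|t/(1-t)}}{1-t}\quad(0<t<1).\tag{3.4}$$

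(a) Expand $G(\lambda)=\sum_jg_j\mathcal L_j(2\theta\lambda)$. Rodrigues' formula and integration by parts give
$$g_j=\frac{(-1)^j2\theta}{j!}\int_0^\infty G^{(j)}(\lambda)\lambda^je^{-2\theta\lambda}\,d\lambda.$$
For any $\eta>0$, (2.4) gives $|\hat y_0^{(j)}|\le C_\eta\eta^j$ on $[0,\infty)$. Hence $|G^{(j)}(\lambda)|\le C_\eta(\tau+\eta)^je^{-\tau\lambda}$, and so
$$|g_j|\le C_rr^j\qquad\text{for every }r>r_\theta.\tag{3.5}$$
By (3.4), the series converges to $G$ locally uniformly in $\mathbb C$, and $E_J(\theta)\le\sum_{j>J}|g_j|$. This proves (a).

(b) Suppose that $E_J(\theta)\le r^J$ for some $r<r_\theta$ and infinitely many $J$. Choose $\theta'>\theta$ and $\delta>0$ such that $r<\rho^{1+2\delta}$, where $\rho=r_{\theta'}$. Let $g_j$ now denote the coefficients for the parameter $\theta'$. For these $J$ and all $j>J$, orthogonality and (3.4) give
$$|g_j|\le\frac{2\theta'}{\theta'-\theta}E_J(\theta)\le C\rho^{(1+2\delta)J}.$$
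For small $u>0$, (3.5) also gives $|g_j|\le C_u\rho^je^{u^2j}$ for all $j$. Consequently,
$$|g_j|\le C_u\rho^j\Big(e^{(u+u^2)J-uj}+\rho^{\delta J}+e^{uj-(u-u^2)(1+\delta)J}\Big).$$
The three terms cover, in order, the ranges $j\le J$, $J<j\le(1+\delta)J$ and $j>(1+\delta)J$.

Put $\chi(u)=\rho e^u/(1-\rho e^u)$, and define $R$ by $2\theta'R\,\chi'(0)=(1+\delta/2)J$. Since $2\theta'\chi(0)=\tau$,
$$2\theta'R\,\chi(\pm u)=\tau R\pm(1+\delta/2)uJ+O(u^2)J.$$
Apply (3.4) with $t=\rho e^{-u}$, $\rho$ and $\rho e^u$. With $u$ fixed and small enough, we obtain
$$\max_{|z|=R}|G(z)|\le C_ue^{\tau R}\Big(e^{-(\delta u/2-O(u^2))J}+\rho^{\delta J}\Big)\le Ce^{(\tau-c)R}.$$

It follows that $|\hat y_0(z)|=|e^{\tau z}G(z)|\le Ce^{-cR/2}$ on an arc of $|z|=R$ of fixed angle around $-R$. On the rest of the circle, $\log|\hat y_0|\le C\sqrt R$ by (2.5). The circular means of $\log|\hat y_0|$ therefore tend to $-\infty$ along a sequence $R\to\infty$. This contradicts Jensen's formula, because $\hat y_0\not\equiv0$. ∎

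**Lemma 3.3.** *Let $B$ be compact and satisfy (1.4), and fix $M,\eta>0$. For all large $L$, every polynomial $p$ of degree at most $ML$ satisfies*
$$|p|_\sigma\le e^{\eta L}|p|_{\sigma,B}.$$

*Proof.* By (3.1), for $\lambda\ge L$,
$$e^{-\sigma\lambda}|p(\lambda)|\le e^{-\sigma(\lambda-L)}(7\lambda/L)^{ML}|p|_\sigma.$$
Hence the supremum defining $|p|_\sigma$ is attained at a point $\xi^2$ with $0\le\xi\le C\sqrt L$.

Fix $\delta\in(0,1)$, and put $N=\lceil\delta\sqrt L\rceil$ and $m=\lceil M\sqrt L/\delta\rceil$. Choose an integer $k_0$ with $|\xi-k_0h|\le h$, and points $b_0,\dots,b_m$ as in (3.2). We interpolate $\mu\mapsto p(\mu^2)$ at the nodes
$$\xi_{k,i}=\mu_{k_0+k}(b_i),\qquad|k|\le N,\quad0\le i\le m.$$
They are distinct, their squares lie in $\Lambda_B$, and there are more than $2ML$ of them. Thus
$$p(\xi^2)=\sum_{k,i}p(\xi_{k,i}^2)\prod_{(k',i')\ne(k,i)}\frac{\xi-\xi_{k',i'}}{\xi_{k,i}-\xi_{k',i'}}.\tag{3.6}$$

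All nodes are $O(\sqrt L)$. By (2.3) and (3.2), the factors with $k'=k$ therefore have a product of modulus at most $(CL)^m/d_m(B)$.

For the other factors, (2.2) gives
$$|\xi-\xi_{k',i'}|\le h|k'|+C,\qquad|\xi_{k,i}-\xi_{k',i'}|\ge\max\{c,\,h|k-k'|-C\}\ge\frac{h|k-k'|}{1+C'/|k-k'|}.$$
Products of the form $\prod_{j\le2N}(1+C/j)$ grow at most polynomially in $N$. So, for each fixed $i'$, the product over $k'\ne k$ has modulus at most
$$N^C\frac{N!^2}{(N+k)!\,(N-k)!}\le N^C.$$

The moduli of the coefficients in (3.6) thus sum to at most $L^{Cm}/d_m(B)$, which is $e^{o(L)}$ by (1.4). Moreover, $\xi_{k,i}^2\le\xi^2+C_1\delta L$ for large $L$, with $C_1$ independent of $\delta$. Hence
$$|p|_\sigma\le e^{\sigma C_1\delta L+o(L)}|p|_{\sigma,B}.$$
It remains to take $\delta<\eta/(\sigma C_1)$. ∎

### 3.2. Proof of the asymptotic formula

*Proof of Theorem 1.3.* Step 1 builds a control from a polynomial. Step 2 extracts a polynomial from an arbitrary control. Step 3 shows that the degree of this polynomial cannot be too small.

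**Step 1. Construction of the control.** Fix $a>1/q$. Choose $0<\theta<\sigma$ and $r\in(r_\theta,1)$ with $a\log(1/r)>1$, and let $J=\lceil aL\rceil$. Lemma 3.2(a) gives $p\in\mathbb P_J$ with $|G-p|_\theta\le Cr^J$.

In particular, $|p|\le Ce^{\theta J}$ on $[0,J]$. By (3.1) and Cauchy's estimates on $|z|=J$, we get $|p_j|\le C^JJ^{-j}$. Hence $\|p\|_*\le(CJ)^J$.

Set $f=-R_{2J}p$. Lemma 3.1 and (2.5) give
$$\|f\|\le(CJ)^J,\qquad|\hat f+p|_\theta\le(C/J)^{2J}\|f\|\le(C/J)^J.$$
By Lemma 2.3,
$$\sup_{b\in B}\|y^b(\cdot,T)\|\le Cr^J+(C/J)^J.$$
The right side is $o(\epsilon)$, uniformly in $y_0$. So $f$ is $\epsilon$-admissible for small $\epsilon$, and $\log\|f\|\le(a+o(1))L\log L$. This proves controllability and (1.3).

**Step 2. From a control to a polynomial.** For the lower bound we may replace $B$ by $B_0$, since this does not increase the cost. Fix $y_0$ and $0<a<a'<1/q$. Suppose that, along a sequence $\epsilon\to0$, there are $\epsilon$-admissible controls with $\|f\|\le e^{aL\log L}$.

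Put $J=\lceil a'L\rceil$ and $p=-S_J\hat f$. By (2.5), $|\hat f+p|_\sigma\le e^{-L}$ for large $L$. Lemma 2.3 then gives
$$|G-p|_{\sigma,B}\le Ce^{-L}.$$

**Step 3. From the spectra to the half-line.** By Lemma 3.2(a), for large $L$ there is a polynomial $P$ of degree at most $2L/q$ with $|G-P|_\sigma\le e^{-L}$. Apply Lemma 3.3 to $P-p$. For every $\eta>0$ and all large $L$ in our sequence,
$$E_J(\sigma)\le|G-P|_\sigma+e^{\eta L}|P-p|_{\sigma,B}\le Ce^{-(1-\eta)L}.$$
Hence $\liminf_JE_J(\sigma)^{1/J}\le e^{-1/a'}<e^{-q}=r_\sigma$. This contradicts Lemma 3.2(b). Together with (1.3), it proves (1.5). ∎

## 4. Null approximate impulse controllability for general compact sets

When $B$ is thin, interpolation at eigenvalues is cheaper than approximation on the half-line. We first derive an interpolation statement from Lemma 3.1. Repeated nodes are understood in the sense of Hermite.

**Lemma 4.1.** *There is $\gamma\in(0,1)$ with the following property. For all $J\ge1$, $z_1,\dots,z_J\in[0,\gamma J^2]$ and $p\in\mathbb P_{J-1}$, there is $f\in L^2(\omega)$ such that $\hat f$ interpolates $p$ at $z_1,\dots,z_J$ and $\|f\|\le C^J\|p\|_*$.*

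*Proof.* Let $\gamma\le1/64$, $\rho=\gamma J^2$ and $\Pi(z)=\prod_i(z-z_i)$. For $p\in\mathbb P_{J-1}$ put $W=\widehat{R_{2J}p}-p$. By Lemma 3.1 and (2.4),
$$\max_{|z|=2\rho}|W|\le C^J\|p\|_*\sum_{j>2J}\frac{(32\rho)^j}{(2j)!}\le C^J(32\gamma)^{2J}\|p\|_*.$$
Let $Kp\in\mathbb P_{J-1}$ interpolate $W$ at the nodes. Hermite's formula reads
$$Kp(\lambda)=\frac1{2\pi i}\int_{|z|=2\rho}\frac{\Pi(z)-\Pi(\lambda)}{z-\lambda}\,\frac{W(z)}{\Pi(z)}\,dz.$$
It gives $|Kp|\le4^{J+1}\max_{|z|=2\rho}|W|$ on $|\lambda|=3\rho$.

Since $(2j)!\,\rho^{-j}\le(4/\gamma)^J$ for $j<J$, Cauchy's estimates yield $\|Kp\|_*\le(C\gamma)^J\|p\|_*$, with $C$ independent of $\gamma$. Fix $\gamma$ so that $C\gamma\le\frac12$. The linear map $I+K$ then has an inverse of norm at most $2$, and $f=R_{2J}(I+K)^{-1}p$ has the required properties. ∎

We can now state the second main result.

**Theorem 4.2.** *Assume Hypothesis 1, let $B$ be compact, and write $n=n_B(L)$.*

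(a) *For all small $\epsilon$,*
$$\log\mathcal P_B(T,\epsilon)\le C\sqrt L\;n\log(2n).$$

(b) *If $B$ is infinite, then for each $y_0$ of norm one and all $\epsilon<\epsilon_0(y_0)$,*
$$\log\mathcal P_B(T,\epsilon;y_0)\ge c\sqrt L\;n\log(2n).$$

*Proof.* Square brackets denote divided differences. For nonnegative nodes $w_0,\dots,w_J$, the mean value theorem and (2.4) give
$$|\hat f[w_0,\dots,w_J]|\le(C/J^2)^J\|f\|.\tag{4.1}$$
We also use the inequality $d_{m+m'}(B)\le d_m(B)\,d_{m'}(B)$, which follows by multiplying extremal polynomials.

**Step 1. Nodes for the upper bound.** Let $\theta=\sigma/2$ and $N=\lceil A\sqrt L\rceil$. The constant $A$ is chosen so that $\theta\lambda_k(b)\ge6L$ for $k>N$. By Lemma 2.1, there is $C_0\ge1$ such that $\rho=C_0N^2$ satisfies
$$\lambda_k(b)\le\rho,\qquad|\lambda_k(b)-\lambda_k(b')|\le\rho|b-b'|\qquad(k\le N,\ \ b,b'\in[0,\max B]).$$
Fix an integer $m_0\ge3$ with $\gamma m_0^2\ge C_0$, and put $m=m_0\,m_B(L)$.

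Let $\eta\in(0,1)$ be a small constant, to be fixed in Step 3. If $m>\eta\sqrt L$, then $n\ge\eta\sqrt L/m_0$, and (a) follows from (1.3). We therefore assume $m\le\eta\sqrt L$, so that $m=m_0n$. The constants in Steps 2 and 3 do not depend on $\eta$.

Choose $b_1,\dots,b_m$ attaining the minimum in $d_m(B)$. By projection we may take them in $[0,\max B]$. Then
$$\prod_{i=1}^m|b-b_i|\le e^{-3L}\qquad(b\in B).\tag{4.2}$$
Let $J=mN$, and let $z_1,\dots,z_J$ list the numbers $\lambda_k(b_i)$ with $k\le N$ and $i\le m$. Then $z_i\le\rho\le\gamma J^2$. Since $\lambda_k(b)\ge ck^2$,
$$\prod_{i=1}^J\frac\rho{z_i}\le\Big(\frac{C^NN^{2N}}{N!^2}\Big)^m\le C^J.\tag{4.3}$$

**Step 2. The control.** By (2.5), $G$ decays exponentially in the sector $|\arg z|\le\pi/4$. On the boundary of this sector, $|z-w|\ge w/\sqrt2$ for all $w>0$. Cauchy's formula therefore gives
$$|G[w_1,\dots,w_j]|\le\frac{C\,2^j}{w_1\cdots w_j}\qquad(w_1,\dots,w_j>0).\tag{4.4}$$

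Let $p\in\mathbb P_{J-1}$ interpolate $G$ at $z_1,\dots,z_J$. Each factor in (4.3) is at least one. So Newton's formula, (4.3) and (4.4) give $|p|\le C^J$ on $|\lambda|=\rho$. Consequently,
$$\|p\|_*\le C^J(4J^2/\rho)^J\le(Cm^2)^J.$$
Lemma 4.1 provides $f$ such that $H=G+\hat f$ vanishes at the nodes and $\|f\|\le(Cm^2)^J$. This is the bound claimed in (a).

**Step 3. Admissibility.** Let $\lambda=\lambda_k(b)$ with $b\in B$. By (4.1), (4.3), (4.4) and the bound on $\|f\|$, we have $|H[z_1,\dots,z_J,\lambda]|\le(C/\rho)^J$. Thus
$$|H(\lambda)|\le(C/\rho)^J\prod_{i=1}^J|\lambda-z_i|\le C^J(1+\lambda/\rho)^J\le e^{L+\theta\lambda/2}.\tag{4.5}$$
The last inequality holds for $\eta$ small, since $J\le C\eta L$ and $J/\rho\le C\eta$.

If $k>N$, then (4.5) gives $e^{-\theta\lambda}|H(\lambda)|\le e^{-2L}$. If $k\le N$, the $m$ factors $|\lambda_k(b)-\lambda_k(b_i)|$ have product at most $\rho^me^{-3L}$ by (4.2). In this case the right side of (4.5) gains a factor $e^{-3L}$.

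Hence $|H|_{\theta,B}\le e^{-2L}$. By Lemma 2.3, $f$ is $\epsilon$-admissible for small $\epsilon$. This proves (a).

**Step 4. Nodes for the lower bound.** Now let $B$ be infinite. Fix $y_0$ and a point $\lambda_*\in\Lambda_B$ with $G(\lambda_*)\ne0$. Let $f$ be any $\epsilon$-admissible control, with $L$ large. Take $N=\lfloor a\sqrt L\rfloor$, where $a>0$ is so small that
$$cL\le\lambda_k(b)\le L/(2\sigma)\qquad(N<k\le2N).$$
We use Lemma 2.3 and the bound $|G(\lambda)|\le Ce^{-\tau\lambda}$. They give an integer $Q\ge1$, independent of $y_0$ and $f$, such that
$$|\hat f(\lambda_*)|\ge\tfrac12|G(\lambda_*)|,\qquad|\hat f(\lambda_k(b))|\le e^{-3L/Q}\quad(N<k\le2N,\ b\in B).\tag{4.6}$$

With a new small constant $\eta>0$, set
$$m=\min\{m_B(L/Q)-1,\ \lfloor\eta\sqrt L\rfloor\}.$$
All Chebyshev numbers of $B$ are positive, so $m\to\infty$ as $L\to\infty$. By definition, $d_m(B)>e^{-L/Q}$. Since $m_B(L)\le Q\,m_B(L/Q)$, we also have $m\ge c_\eta n$.

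Take $b_0,\dots,b_m$ as in (3.2), and put $J=(m+1)N$. Let $z_1,\dots,z_J$ list the numbers $\lambda_k(b_i)$ with $N<k\le2N$, and let $\Pi(z)=\prod_j(z-z_j)$.

**Step 5. Extrapolation to $\lambda_*$.** By (2.2), nodes with indices $k\ne k'$ are at distance at least $cN|k-k'|$. Moreover,
$$\prod_{k'\ne k}|k-k'|\ge(N-1)!/2^{N-1}.$$
Nodes with the same index $k$ are handled by (2.3) and (3.2). Together these bounds give
$$|\Pi'(z_j)|\ge c^m\,d_m(B)\,(cN^2)^{(m+1)(N-1)}.$$
Also $|\lambda_*-z_j|\le CN^2$. So each Lagrange basis polynomial has modulus at most $C^JN^{2m}/d_m(B)\le C^Je^{L/Q}$ at $\lambda_*$.

We have $J\le C\eta L$, and the constants $C$ do not depend on $\eta$. Fix $\eta$ small. By (4.6), the Lagrange interpolant of $\hat f$ then has modulus at most $e^{-L/Q}$ at $\lambda_*$. The remainder formula and (4.1) give, for large $L$,
$$\tfrac14|G(\lambda_*)|\le\big|\Pi(\lambda_*)\,\hat f[z_1,\dots,z_J,\lambda_*]\big|\le\Big(\frac{CN^2}{J^2}\Big)^J\|f\|\le\Big(\frac C{m^2}\Big)^J\|f\|.$$
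Since $m\to\infty$, we obtain $\log\|f\|\ge J\log m$ for large $L$. This proves (b). ∎

The theorem determines exactly how much uncertainty the polynomial bound tolerates.

**Corollary 4.3.** *Assume Hypothesis 1 and let $B$ be compact. There exist $C,\beta>0$ such that $\mathcal P_B(T,\epsilon)\le C\epsilon^{-\beta}$ for all $\epsilon\in(0,1)$ if and only if*
$$m_B(L)=O\big(\sqrt L/\log L\big)\qquad(L\to\infty).$$

*Proof.* The cost is nonincreasing in $\epsilon$, so only small $\epsilon$ matter. If $B$ is finite, then $m_B(L)\le\#B$, and both properties hold by Theorem 4.2(a). If $B$ is infinite, Theorem 4.2 shows that the polynomial bound is equivalent to $n\log(2n)=O(\sqrt L)$. This means $n=O(\sqrt L/\log L)$, which is the stated condition. ∎

**Remark 1.** For finite $B$, Theorem 4.2(a) gives $\mathcal P_B(T,\epsilon)\le e^{C\sqrt L}$ for small $\epsilon$. Taking $B$ to be one point covers the interior control regions left open in [5].

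**Remark 2.** Every power of $L$ in $(\frac12,1]$ occurs, up to a factor $\log L$. For $a>0$ let $b_j=e^{-j^a}$ and $B_a=\{0\}\cup\{b_j:j\ge1\}$. Then
$$\frac{(c/m)^m}{m+1}\,b_1\cdots b_m\le d_m(B_a)\le b_1\cdots b_m.$$
For the upper bound, use the polynomial with zeros $b_1,\dots,b_m$. For the lower bound, note that a monic polynomial $P$ of degree $m$ has $P[b_1,\dots,b_{m+1}]=1$, and that $|b_i-b_j|\ge(c/m)\,b_{\min(i,j)}$ for distinct $i,j\le m+1$.

Hence $\log(1/d_m(B_a))\sim m^{a+1}/(a+1)$. For $a<1$, the exact formula (1.5) applies. For $a\ge1$, Theorem 4.2 gives
$$\log\mathcal P_{B_a}(T,\epsilon)\asymp L^{\frac12+\frac1{a+1}}\log L.$$
The cost for $B_a$ is therefore polynomially bounded in $1/\epsilon$ if and only if $a>1$.

## 5. Conclusion

Under Hypothesis 1, one impulse approximately controls (1.1) without knowledge of the Robin coefficient. If the possible coefficients include an interval of positive length, the logarithm of the cost is asymptotic to $q^{-1}L\log L$ for every normalized datum. No choice of control region then restores the polynomial bound of [5]. For infinite compact sets of coefficients, the Chebyshev numbers determine the order of the logarithm of the cost.

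Our results concern fixed $T$ and $\tau$ and a constant, nonnegative coefficient. We have not found the exact constant when (1.4) fails, nor the behavior as $T$ and $\epsilon$ tend to zero together.
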